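\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Assumption}[Definition]{Assumption}
\theoremstyle{definition}
\newtheorem{Example}[Definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PX}{\P_{\cX}}

\title{\textbf{Minimax rates for robust scale functions\\ when the location function is unknown}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
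The conditional median absolute deviation (MAD) and interquantile range (IQR) describe heteroscedasticity without moment assumptions. Both involve a location function, which is unknown and may be much rougher than the scale function. We determine the cost of not knowing it for a general class of robust measures of scale. Let location and scale have H\"older smoothness $\alpha\le1$ and $\beta$ on $[0,1]^d$, and put $A=d/\alpha$, $B=2+d/\beta$. The input distribution is arbitrary, and the error density is smooth but may vary arbitrarily with the input inside a fixed neighbourhood. The minimax rate is then $n^{-1/\kappa+o(1)}$, and only two values of $\kappa$ occur. For the MAD and the IQR, $\kappa=\max\{B,(A+B)/2\}$. For the length of the shortest interval of given coverage and for S-scales, $\kappa=\max\{B,(A+2B)/4,2(A+B)/7\}$. The last term does not appear in the known rates for the variance function.
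\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $n$ independent copies of a pair $(X,Y)$ with distribution $\P$, where the input $X$ lies in $\cX=[0,1]^d$ and the output $Y$ is real. Heteroscedasticity is described by a scale function $g$, which assigns to $x$ the spread of the conditional distribution $\P(\cdot|x)$. If outliers or heavy tails rule out the variance, the classical choices are\\
$~~~(i)~~$ the \emph{MAD}, half the length of the interval around the median which has mass $1/2$,\\
$~~~(ii)~$ the \emph{IQR}, the distance between two quantiles,\\
$~~~(iii)$ the length of the \emph{shortest half} \cite{Gruebel,RousseeuwLeroy}, or of the shortest interval of another given mass \cite{PolonikYao},\\
$~~~(iv)\,$ \emph{M-scales} and \emph{S-scales} \cite{Huber,RousseeuwYohai}.\\
Each of them is defined together with a location function $f$, for instance the median or the midpoint of the interval, and $f$ is unknown as well.

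Hable and Christmann \cite{HableChristmann} estimate (i) and (ii) by support vector machines. They prove that their two-step MAD estimator is risk consistent up to a prescribed tolerance. They also point out that a scale function can be simple although the quantile functions are complicated, and they weigh the MAD against the IQR on qualitative grounds. Two questions arise. How accurately can a smooth scale function be estimated if the location function is rough? And does the answer depend on the measure of scale?

For the variance, the first question has been studied in depth. Wang, Brown, Cai and Levine \cite{Wang} treat fixed designs. For random designs and $d=1$, Shen, Gao, Witten and Han \cite{Shen} obtain the minimax rate
\begin{equation}\label{variance}
\max\big\{n^{-\beta/(2\beta+1)},\;n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}\big\},
\end{equation}
where $\alpha$ and $\beta$ are the smoothness of the mean and of the variance. For a constant variance in higher dimensions see \cite{Robins,AronowLopatto,Dobriban}. The estimators in these papers use squared differences of nearby outputs, and so rely on the variance being a quadratic functional.

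Less is known for robust measures. H\"ardle and Tsybakov \cite{HaerdleTsybakov} estimate smooth location and scale curves simultaneously under a fixed error distribution. The robust difference-based estimators of \cite{Ghement,Boente} also assume a fixed error distribution, and they measure the spread of a difference of two errors. Debiased estimators of contrasts of conditional quantiles are given in \cite{KallusOprescu}. We know of no published analogue of (\ref{variance}) for any of (i)--(iv).

This article answers both questions for a class of functionals which covers (i)--(iv), when the shape of the error distribution is allowed to change with $x$. The class splits into exactly two types. The MAD and the IQR belong to the slower type and have the same minimax exponent. The shortest half belongs to the faster type, for which half as much smoothness of $f$ suffices to estimate $g$ as if $f$ were known. For very rough $f$, a new exponent appears, and no functional in the class keeps up with (\ref{variance}). Close pairs of observations are then not enough. The optimal estimator uses triples with two different spacings, and the matching lower bound uses a number of spatial scales which grows as the exponent is approached.

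Section \ref{sec:results} states the result, Theorem \ref{main}, and compares the measures of scale. Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:results}

Let $C_b^\infty$ be the space of functions on $\R$ which are bounded together with each of their derivatives. We fix two estimating equations and a reference distribution, such as a suitably scaled normal distribution.

\begin{Assumption}\label{genass}
The map $\Lambda:C_b^\infty\to\R^2$ has the form
\begin{equation}\label{Lambda}
\Lambda(F)=c_0+\sum_{k=0}^{k_0}\int F^{(k)}\,d\nu_k ,
\end{equation}
where $c_0\in\R^2$ and the $\nu_k$ are finite $\R^2$-valued measures with absolute moments of all orders. Put $\Lambda_F(s,r):=\Lambda\big(F(s+r\,\cdot)\big)$ for $s\in\R$, $r>0$. The distribution function $F_0\in C_b^\infty$ has a positive density $p_0$, it satisfies $\Lambda(F_0)=0$, and the Jacobian of $\Lambda_{F_0}$ at $(0,1)$ is invertible. The finite constants $K_j$ satisfy $K_0>\sup_y|y|p_0(y)$ and $K_j\ge2^j\big(\|F_0^{(j)}\|_\infty+(j!)^2\big)$ for $j\ge1$.
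\end{Assumption}

A zero $(s,r)$ of $\Lambda_F$ is a location and a scale of $F$. For a score $\psi$ of bounded variation we have $\int\psi\,dF=\psi(\infty)-\int F\,d\psi$. Hence (\ref{Lambda}) covers all M-functionals whose scores have bounded variation and are constant far out in each tail. The terms with $k\ge1$ admit equations which involve the density.

For $\eta>0$, let $\cQ$ be the set of all distribution functions $F\in C_b^\infty$ with
$$
\Lambda(F)=0,\qquad\|F-F_0\|_\infty\le\eta,\qquad\sup_y|y|F'(y)\le K_0,\qquad\|F^{(j)}\|_\infty\le K_j\quad(j\ge1).
$$
Let $\alpha\in(0,1]$, $\beta\in(0,\infty]$ and $L\ge2$. Let $\cG$ consist of the functions $g:\cX\to[1/L,L]$ with $\beta$-H\"older norm at most $L$. For $\beta=\infty$ we take the constant functions with values in $[1/L,L]$. The model $\cP$ is the set of all distributions of pairs $(X,Y)$ with
$$
Y=f(X)+g(X)\,\varepsilon,\qquad|f(x)-f(x')|\le L\|x-x'\|_\infty^\alpha,\qquad g\in\cG,
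$$
such that the conditional distribution function $F_x$ of $\varepsilon$ given $X=x$ lies in $\cQ$ for every $x$. The input distribution $\PX$ is arbitrary, and $x\mapsto F_x$ is only required to be measurable. For small $\eta$, Lemma \ref{local} shows that $\P$ determines $f$ and $g$ almost surely.

If $G$ is a real-valued functional of the form (\ref{Lambda}), then so is $\dot G(F):=\frac{d}{ds}G(F(s+\cdot))|_{s=0}$.

\begin{Definition}
$\Lambda$ is of \emph{S-type} if, for some $G$, its two components span the same space of functionals as $G$ and $\dot G$.
\end{Definition}

In other words, the location is a stationary point of the equation which defines the scale.

\begin{Theorem}\label{main}
Let Assumption \ref{genass} hold. Put $A=d/\alpha$, $B=2+d/\beta$ and
$$
\kappa=\begin{cases}
\max\Big\{B,\ \dfrac{A+2B}{4},\ \dfrac{2(A+B)}{7}\Big\}&\text{if $\Lambda$ is of S-type,}\\[2ex]
\max\Big\{B,\ \dfrac{A+B}{2}\Big\}&\text{otherwise.}
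\end{cases}
$$
There is an $\eta_0>0$, depending only on $\Lambda$, $F_0$ and $(K_j)$, such that for every fixed $\eta\in(0,\eta_0]$
$$
\inf_{\hat g}\ \sup_{\P\in\cP}\ \Ex\,\|\hat g-g\|_{L_1(\PX)}\;=\;n^{-1/\kappa+o(1)},\qquad n\to\infty,
$$
where the infimum is over all estimators based on $n$ observations. The same holds for the $L_2(\PX)$-norm.
\end{Theorem}

\noindent\textbf{Remarks:}
(i) The value $\kappa=B$ gives the usual rate $n^{-\beta/(2\beta+d)}$, which cannot be improved even if $f$ is known. If $f$ is smoother than Lipschitz, the upper bound for $A=d$ still applies. For S-type functionals with $d\le4$ or $\beta\le2$ it gives $\kappa=B$, so the exponent is then determined for every smoothness of $f$.
(ii) No moments of $Y$ are needed. The lower bound holds in every neighbourhood of $F_0$, also if $F_0$ is symmetric.
(iii) As in \cite{Shen}, the lower bound uses input densities which are bounded but vanish on a part of $\cX$. We make no claim of optimality for the smaller model with uniform inputs.
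(iv) The estimator is a theoretical construction. It depends on $\alpha$ and $\beta$ and searches over nets of $\cG$. We do not determine the factor $n^{o(1)}$.

\subsection{MAD-type, IQR-type and S-type functionals}

\begin{Example}[MAD and IQR]
The median and the MAD are given by
$\Lambda(F)=\big(F(0)-\frac12,\,F(1)-F(-1)-\frac12\big)$.
The midpoint and half the length of an interquantile interval are given by
$\Lambda(F)=\big(F(-1)-\tau_1,\,F(1)-\tau_2\big)$ with $\tau_1<\tau_2$.
In both cases $p_0>0$ makes the Jacobian invertible. Neither functional is of S-type, because for $G\ne0$ in the span, $\dot G$ involves values of $F'$, whereas the span only involves values of $F$. Huber's Proposal 2 \cite{Huber} is not of S-type either: its scores are continuous, and no nonzero combination of them has a continuous derivative.
\hfill$\blacktriangleleft$
\end{Example}

\begin{Example}[Shortest intervals and S-scales]
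For $\tau\in(0,1)$, the functional
$$\Lambda(F)=\big(F'(1)-F'(-1),\;F(1)-F(-1)-\tau\big)$$
is of S-type. Suppose that $p_0$ is strictly unimodal with $p_0'(-1)>0>p_0'(1)$. Then the Jacobian is invertible, and for small $\eta$ the interval $[f(x)-g(x),f(x)+g(x)]$ is the unique shortest interval of conditional mass $\tau$. Indeed, for $F\in\cQ$, an interval of length at most $2$ and $F$-mass at least $\tau$ has $F_0$-mass at least $\tau-2\eta$, so it is close to $[-1,1]$. There the mass is strictly concave in the midpoint and strictly increasing in the length, see Lemma \ref{local}. The equations $\Ex\chi(\varepsilon)=c$, $\Ex\chi'(\varepsilon)=0$ of an S-scale \cite{RousseeuwYohai}, for instance with Tukey's biweight $\chi$, are of S-type too.
\hfill$\blacktriangleleft$
\end{Example}

\subsection{Comparison of the measures of scale}

The following table lists $\kappa$; smaller values are better. In each row, the smoothness assumptions refer to the location and scale functions of that row. The last row is the known result for $d=1$ \cite{Shen} and for constant variance \cite{AronowLopatto}, in the models of those papers.
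\begin{center}
\begin{tabular}{l|cccc}
 & $A\le B$ & $B\le A\le2B$ & $2B\le A\le6B$ & $A\ge6B$\\ \hline
MAD, IQR & $B$ & $(A+B)/2$ & $(A+B)/2$ & $(A+B)/2$\\
shortest half, S-scales & $B$ & $B$ & $(A+2B)/4$ & $2(A+B)/7$\\
variance & $B$ & $B$ & $(A+2B)/4$ & $(A+2B)/4$
\end{tabular}
\end{center}

We draw three conclusions. (i) If $\beta>\alpha$, then $\kappa<A+2$ in every case. So the scale function can be estimated faster than the usual rate $n^{-\alpha/(2\alpha+d)}$ for the location function. This confirms the observation in \cite{HableChristmann}, but the gain is the same for the MAD and for the IQR. (ii) The shortest half has a better exponent than both as soon as $A>B$, and no functional of the form (\ref{Lambda}) improves on it. (iii) The exponent of the variance is attainable within this class if and only if $A\le6B$. For a Lipschitz location function in dimension $20$ and constant scale, the rates in the three rows are $n^{-1/11}$, $n^{-7/44}$ and $n^{-1/6}$.

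The third term has a simple source. The variance is formally of S-type, with the unbounded score $\chi(y)=y^2$. Its criterion $s\mapsto\Ex\chi(Y-s)$ is exactly quadratic. For a functional of the form (\ref{Lambda}) this is impossible (Lemma \ref{algebra}), and removing the cubic term requires a third observation near each close pair.

\section{Proofs}\label{sec:proofs}

Constants $c,C>0$, and the constants in $O(\cdot)$ and $\asymp$, may depend on the model and on auxiliary parameters fixed along the way. They never depend on $n$, on $\P$ or on the accuracy $t$. Multiplying $\Lambda$ by an invertible matrix changes neither the model nor the type. We therefore assume that $\Lambda=(H,G)$ and that the Jacobian of $\Lambda_{F_0}$ at $(0,1)$ is the identity. We write $\Lambda_F=(H_F,G_F)$, and $H^\circ,G^\circ$ denote the linear parts of $H,G$. Every partial derivative of $\Lambda_F$ is bounded, uniformly in $F\in\cQ$, $s\in\R$ and $r$ in a compact subset of $(0,\infty)$.

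\subsection{Three lemmas on the estimating equations}

Let $\cT$ be the space of compactly supported smooth functions with finite norm $\sup_j\|\varphi^{(j)}\|_\infty/(j!)^2$.

\begin{Lemma}\label{algebra}
(i) $H^\circ$ and $G^\circ$ are linearly independent on $\cT$. So are the functionals $\varphi\mapsto G^\circ(\varphi^{(j)})$, $j\ge0$.

(ii) If $\Lambda$ is of S-type, then $a:=\partial_s^2G_{F_0}(0,1)\neq0$, and $\Lambda_F(s,r)=0$ is equivalent to $G_F(s,r)=\partial_sG_F(s,r)=0$.

(iii) Otherwise $H^\circ$, $G^\circ$ and $\varphi\mapsto G^\circ(\varphi')$ are linearly independent on $\cT$.
\end{Lemma}

\begin{proof}
A functional $\sum_k\int\varphi^{(k)}d\nu_k$ which vanishes on $\cT$ vanishes on $C_b^\infty$. To see this, multiply by a cut-off function, convolve with a compactly supported mollifier of Gevrey order $3/2$, and use dominated convergence. Hence a linear relation between $H^\circ$ and $G^\circ$ would make a combination of $H$ and $G$ constant, which contradicts the invertibility of the Jacobian. Further, $G^\circ$ is a nonzero tempered distribution whose Fourier transform is a continuous function. Its product with a nonzero polynomial is nonzero, and (i) follows.

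If $\Lambda$ is of S-type with generator $xH+yG$, then $x\dot H+y\dot G$ lies in the span of $H$ and $G$. It therefore vanishes at $F_0$, which means $x=0$. Thus $\dot G=aH+bG$ for some numbers $a,b$, and $a\ne0$ by (i). Since $\dot G(F(s+r\,\cdot))=r\,\partial_sG_F(s,r)$, this gives (ii). If the functionals in (iii) are dependent, then $\dot G=aH+bG+\mathrm{const}$ with $a\neq0$ by (i). Evaluation at $F_0$ shows that the constant is zero, so $\Lambda$ is of S-type.
\end{proof}

\begin{Lemma}\label{local}
There are $\eta_0>0$ and a square $\cU$ centred at $(0,1)$ such that the following holds for $\eta\le\eta_0$ and $F,\tilde F\in\cQ$.

(i) On $\cU$, each entry of the Jacobian of $\Lambda_F$ is within $1/10$ of the corresponding entry of the identity. If $\Lambda$ is of S-type, then also $\partial_s^2G_F/a\ge1/2$ on $\cU$.

(ii) If $\theta:=\|F(s+r\,\cdot)-\tilde F\|_\infty\le\eta$, then $|s|+|r-1|\le C\theta^{1/2}$.
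\end{Lemma}

\begin{proof}
We use the Landau--Kolmogorov inequality $\|\varphi^{(k)}\|_\infty^2\le C_k\|\varphi\|_\infty\|\varphi^{(2k)}\|_\infty$. It shows that the derivatives of $\Lambda_F-\Lambda_{F_0}$ of order at most two are $O(\eta^{1/2})$, which yields (i). In (ii) we have $\|F_0(s+r\,\cdot)-F_0\|_\infty\le3\eta$. As $F_0$ is strictly increasing, this forces $(s,r)\in\cU$ if $\eta_0$ is small. By (i) and the same inequality,
$$|s|+|r-1|\le C\|\Lambda_F(s,r)\|=C\big\|\Lambda(F(s+r\,\cdot))-\Lambda(\tilde F)\big\|\le C\theta^{1/2}.\qedhere$$
\end{proof}

\begin{Lemma}\label{pilot}
From $k$ observations one can compute numbers $\tilde f,\tilde g$ with the following property. Let $\P\in\cP$, let $\PX$ be concentrated on a cube of side $\ell$, and let $\theta\ge1/k$ and $\theta+\ell^{\min\{\alpha,\beta\}}\le c$. Then, with probability at least $1-2e^{-2k\theta^2}$,
$$|\tilde f-f(x)|+|\tilde g-g(x)|\le C\big(\theta+\ell^{\min\{\alpha,\beta\}}\big)^{1/2}\qquad\text{for all $x$ in the cube.}$$
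\end{Lemma}

\begin{proof}
The mixture $\bar F=\int F_{x'}\,d\PX(x')$ belongs to $\cQ$. By the bounds $K_0$ and $K_1$, the distribution function of $Y$ is uniformly within $C\ell^{\min\{\alpha,\beta\}}$ of $\bar F((\cdot-f(x))/g(x))$. Among the functions $F((\cdot-\tilde f)/\tilde g)$ with $F\in\cQ$, $\tilde f\in\R$, $\tilde g\in[1/L,L]$, choose one which minimizes the uniform distance to the empirical distribution function up to $1/k$. The choice can be made from a countable dense set. Now apply the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} and Lemma \ref{local}(ii).
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{main}}

The main step is a test which decides whether a given function lies above or below $g$. The use of close pairs goes back to \cite{Robins,Shen}. In \cite{AronowLopatto,Dobriban} such pairs are combined with further neighbours in order to cancel polynomial trends in $x$; our third observation instead cancels a nonlinearity in $s$. Part 3 below uses the generalized jackknife \cite{Schucany}.

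\begin{Proposition}\label{test}
Let $\delta>0$ be small and $\kappa'=\kappa+(\kappa+1)\delta$. For all sufficiently small $t>0$ and all $n\ge3$ there is an integer $n_t$ with $t^{-B}\log n\le n_t\le Ct^{-\kappa'}\log n$ such that the following holds. For every measurable $r:\cX\to[1/L,L]$ there is a statistic $T$ of $n_t$ observations such that, for every $\P\in\cP$ and either sign,
$$
t\le\pm(r-g)\le11t\quad\PX\text{-a.s.}\qquad\Longrightarrow\qquad\P^{n_t}(\pm T\le0)\le\exp\big(-c\,t^{-d/\beta-\delta}\log n\big).
$$
\end{Proposition}

\begin{proof}
\textbf{Part 1: Groups.}
Put $t'=t^{1+\delta}$ and $M_1=(t')^{-\kappa}\log n$. If $\Lambda$ is of S-type, put
$$M_2=\max\{M_1,(t')^{-A/2}M_1^{-1/2}\},\qquad M_3=\max\{M_1,(t')^{-A/2}\}.$$
Otherwise put $M_2=M_1$ and $M_3=\max\{M_1,(t')^{-A}\}$. Round $M_1\le M_2\le M_3$ up to powers of $2^d$, and consider the nested partitions of $\cX$ into $M_j$ equal cubes. On a cube of the $j$-th partition, $f$ varies by at most $Lv_j$, where $v_j=M_j^{-1/A}$. The definition of $\kappa$ gives
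\begin{equation}\label{spacings}
v_3^2+v_1v_2^2+v_1^4\le Ct'\quad\text{(S-type)},\qquad v_3+v_1^2\le Ct'\quad\text{(otherwise)}.
\end{equation}
Moreover, $M_1^3/(M_2M_3)$ is of the order of $\min\{M_1,M_1^2(t')^{A/2},M_1^{7/2}(t')^A\}$ in the first case, and of $\min\{M_1,M_1^2(t')^A\}$ in the second. In both cases
\begin{equation}\label{effective}
M_1^3/(M_2M_3)\ge c\,(t')^{-B}\log n .
\end{equation}

Let $k=\lceil t^{-\delta}\rceil$, $R=\lceil8/\delta\rceil$, $k'=3+k+2Rk$ and $n_t=2k'M_1$. In each cube of the first partition, split the observations, in the order of their indices, into groups of size $k'$. At least $M_1$ complete groups arise, and we keep $M_1$ of them. From now on we condition on the cubes of the first partition in which the inputs fall. The groups are then independent, and each is an i.i.d.\ sample from $\P$ conditioned on its cube.

Number the members of a group $1,\dots,k'$. \emph{Accept} the group if $X_1,X_2$ share a cube of the third partition and $X_1,X_2,X_3$ share a cube of the second. Let $p(D)$ be the conditional probability of a subcube, and let $D$ and $D'$ run through the subcubes of the second and the third partition. By Jensen's inequality, the probability of acceptance is
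\begin{equation}\label{accept}
\sum_Dp(D)\sum_{D'\subset D}p(D')^2\;\ge\;\frac{M_2}{M_3}\sum_Dp(D)^3\;\ge\;\frac{M_1^2}{M_2M_3}.
\end{equation}

\textbf{Part 2: A contrast which is insensitive to the location.}
To member $i$ we attach the curve
$$\Lambda_i(s)=(H_i(s),G_i(s)):=\Lambda_{F_{X_i}}\Big(\frac{s-f(X_i)}{g(X_i)},\frac{r(X_i)}{g(X_i)}\Big).$$
If $\Lambda$ is of S-type, define the trilinear expression
\begin{equation}\label{contrast}
\Psi=G_3''\big(G_1''G_2+G_1G_2''-G_1'G_2'\big)-\tfrac13G_2'''\big(2G_1G_3'-G_1'G_3\big)-\tfrac13G_1'''\big(2G_2G_3'-G_2'G_3\big).
\end{equation}
Otherwise define the bilinear expression $\Psi=\det(\Lambda_1',\Lambda_2)+\det(\Lambda_2',\Lambda_1)$. Each derivative of $\Psi$ is bounded by a constant. Put $u_i=s-f(X_i)$. We claim that, for an accepted group and small $t$,
\begin{equation}\label{sign}
\max_{i\le3}|u_i|\le U:=C(v_1+t)\qquad\Longrightarrow\qquad\pm\Psi(s)\ge ct .
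\end{equation}

We first compute $\Psi$ with $r$ replaced by $g$. For S-type, Lemma \ref{algebra}(ii) gives the Taylor expansion $G_i(s)=a_iu_i^2+b_iu_i^3+O(u_i^4)$, with the corresponding expansions of the derivatives. Therefore
\begin{align*}
G_1''G_2+G_1G_2''-G_1'G_2'&=2a_1a_2(u_1-u_2)^2+2a_1b_2\big(u_1^3+(u_2-u_1)^3\big)\\
&\qquad+2a_2b_1\big(u_2^3+(u_1-u_2)^3\big)+O(U^4),\\
2G_iG_3'-G_i'G_3&=2a_ia_3\big(2u_i^2u_3-u_iu_3^2\big)+O(U^4),\qquad i=1,2.
\end{align*}
With $G_3''=2a_3+O(U)$ and $G_i'''=6b_i+O(U)$ we obtain
$$\Psi(s)=4a_1a_3b_2\,u_1(u_1-u_3)^2+4a_2a_3b_1\,u_2(u_2-u_3)^2+O\big((u_1-u_2)^2+U^4\big).$$
This is $O(Uv_2^2+v_3^2+U^4)$. If $\Lambda$ is not of S-type, then $\Lambda_i(s)=J_iu_i+O(u_i^2)$ with $J_i\in\R^2$, and
$$\Psi(s)=\det(J_1,J_2)(u_2-u_1)+O(U^2)=O(v_3+U^2).$$
By (\ref{spacings}), $\Psi(s)=o(t)$ in both cases.

Passing from $g$ to $r$ adds $\Delta_iE_i(s)$ to $\Lambda_i(s)$. Here $\Delta_i=(r-g)(X_i)$, and $E_i$ is $1/g(X_i)$ times an average of $\partial_r\Lambda_{F_{X_i}}$, so that $E_i$ has bounded derivatives. In (\ref{contrast}), all monomials except $G_3''G_1''G_2$ and $G_3''G_1G_2''$ contain two factors of size $O(U)$. Hence $\Psi(s)$ changes by
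$$G_3''\big(G_1''E_{2,2}\Delta_2+G_2''E_{1,2}\Delta_1\big)+O(tU),$$
where $E_{i,2}$ is the second component of $E_i$. In the other case it changes by
$$\det(J_1,E_2)\Delta_2+\det(J_2,E_1)\Delta_1+O(tU).$$
By Lemma \ref{local}(i), the coefficients of $\Delta_1$ and $\Delta_2$ are at least $c$ in both cases. This proves (\ref{sign}).

\textbf{Part 3: Estimating the contrast.}
Let $I(y)=\int_{-\infty}^yI'$, where $I'$ is a smooth compactly supported kernel with integral $1$ and vanishing moments of orders $1,\dots,N$. Put
$$\hat F_i(y)=I\big((y-Y_i)/w\big),\qquad\hat\Lambda_i(s)=(\hat H_i(s),\hat G_i(s))=\Lambda_{\hat F_i}(s,r(X_i)).$$
Choose $w$ by $w^{R+k_0}=t^{\delta/8}$, and then $N$ such that $w^N\le t^2$. For $j\le R$, uniformly in $s$,
\begin{equation}\label{kernel}
\|\hat\Lambda_i^{(j)}(s)\|\le b:=Ct^{-\delta/8},\qquad\Ex\big[\hat\Lambda_i^{(j)}(s)\,\big|\,X_i\big]=\Lambda_i^{(j)}(s)+O(t^2).
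\end{equation}
Let $\hat\Psi$ be formed from $\hat\Lambda_1,\hat\Lambda_2,\hat\Lambda_3$ in the same way as $\Psi$. By multilinearity and independence,
\begin{equation}\label{unbiased}
|\hat\Psi(s)|\le Cb^3,\qquad\Ex\big[\hat\Psi(s)\,\big|\,X_1,X_2,X_3\big]=\Psi(s)+O(t^2).
\end{equation}

It remains to evaluate $\hat\Psi$, in expectation, at a point which satisfies the condition in (\ref{sign}). Let $x_0$ be a point of the group's cube. Apply Lemma \ref{pilot} with $\theta=k^{-1/4}$ to the next $k$ members. If $\delta$ is small, this gives an $s_0$ with $|s_0-f(x_0)|\le Ct^{\delta/8}$ outside an event of probability $O(t^2)$. Condition on such a value $s_0$.

Let $\bar H(s)=\Ex H_i(s)$, the expectation being over the cube. We have $|\bar H(f(x_0))|\le C(v_1+t)$, and by Lemma \ref{local}(i), $\bar H'\ge c$ on a neighbourhood of $f(x_0)$ of fixed size. The last $2Rk$ members provide i.i.d.\ vectors $(\hat H_i^{(j)}(s_0))_{j=0}^R$. Their mean $\vartheta$ is within $O(t^{\delta/8})$ of the compact set $\Theta=\{\vartheta:\vartheta_0=0,\ \vartheta_1\ge c,\ \|\vartheta\|\le C\}$. By the implicit function theorem there is a fixed smooth, compactly supported function $\Xi$ such that, for $\vartheta$ near $\Theta$,
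$$\sum_{j=0}^R\vartheta_j\,\Xi(\vartheta)^j/j!=0\qquad\text{and}\qquad|\Xi(\vartheta)|\le C|\vartheta_0|.$$
For $s^*=s_0+\Xi(\vartheta)$, Taylor's formula and (\ref{kernel}) give $|\bar H(s^*)|\le Ct$. Hence $|s^*-f(x_0)|\le C(v_1+t)$, and (\ref{sign}) applies at $s^*$.

For $l=1,\dots,2R$, let $\hat\vartheta_l$ be the average of the first $lk$ of these vectors, and put $s_l=s_0+\Xi(\hat\vartheta_l)$. Choose numbers $\gamma_l$ with $\sum_l\gamma_l=1$ and $\sum_l\gamma_ll^{-j}=0$ for $1\le j<2R$. Expand $\Psi(s_0+\Xi(\cdot))$ around $\vartheta$ up to order $2R-1$. Each moment of $\hat\vartheta_l-\vartheta$ of order between $1$ and $2R-1$ is a polynomial in $1/(lk)$ of degree less than $2R$ without constant term, so the weights $\gamma_l$ remove it. The moments of order $2R$ are $O((b^2/k)^R)=O(t^2)$. Thus
\begin{equation}\label{jack}
\sum_l\gamma_l\,\Ex\big[\Psi(s_l)\,\big|\,X_1,X_2,X_3,s_0\big]=\Psi(s^*)+O(t^2).
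\end{equation}

\textbf{Part 4: The test.}
Let $T$ be the sum of $\sum_l\gamma_l\hat\Psi(s_l)$ over the accepted groups. The points $s_l$ are independent of the first three members. By (\ref{sign}), (\ref{unbiased}) and (\ref{jack}), a group with acceptance probability $p$ contributes to $\pm T$ a variable with mean at least $ctp$, second moment at most $Cb^6p$ and modulus at most $Cb^3$. The exceptional event for $s_0$ changes the mean only by $O(t^2p)$, because $\Psi$ is bounded. By (\ref{accept}) and (\ref{effective}), the acceptance probabilities add up to at least $c(t')^{-B}\log n$. Bernstein's inequality now bounds the probability of $\pm T\le0$ by
$$\exp\big(-c\,t^2b^{-6}(t')^{-B}\log n\big)\le\exp\big(-c\,t^{-d/\beta-\delta}\log n\big).\qedhere$$
\end{proof}

We turn the tests into an estimator in the manner of Le Cam and Birg\'e \cite{Birge}. Fix a small $t_0$ and let $t$ run through the numbers $2^{-j}t_0\ge1/n$, $j\ge0$. Let $\cG_t\subset\cG$ be a $t$-net for the uniform norm with $\log|\cG_t|\le Ct^{-d/\beta}\log n$; see \cite[Thm.\ 2.7.1]{vdVW}. For $h\in\cG$ let $h_t$ denote a nearest element of $\cG_t$. For $h,h'\in\cG_t$ define
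$$S_t(h,h')=\{4t\le h-h'\le20t\}\quad(t<t_0),\qquad S_{t_0}(h,h')=\{4t_0\le h-h'\}.$$
If at least $n_t$ inputs fall into $S_t(h,h')$, compute $T$ from the first $n_t$ of these observations, with $r=(h+h')/2$. \emph{Eliminate} $h$ from $\cG_t$ if $T>0$, and eliminate $h'$ otherwise. At $t=t_0$ we use a simpler statistic, with $n_{t_0}=\lceil C\log n\rceil$. Partition $\cX$ into cubes of small fixed side, take a cube with the most observations, compute $\tilde g$ there by Lemma \ref{pilot}, and put $T=r(X_i)-\tilde g$ for an input $X_i$ in that cube. With probability at least $1-n^{-2}$ we have $|\tilde g-g(X_i)|<t_0$.

Given their indices, the observations used are i.i.d.\ from $\P$ conditioned on $X\in S_t(h,h')$. This distribution again belongs to $\cP$, since $\PX$ is unrestricted. For $t<t_0$, if $h=g_t$ then $-11t\le r-g\le-t$ on $S_t(h,h')$, and if $h'=g_t$ then $t\le r-g\le11t$ there. For $t=t_0$ we still have $r-g\le-t_0$ and $r-g\ge t_0$, respectively. Also, by Chernoff's bound, a set of probability at least $4n_t/n$ contains fewer than $n_t$ inputs with probability at most $e^{-n_t}$. If $t_0$ is small enough, Proposition \ref{test} and a union bound show that, with probability at least $1-C/n$,
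\begin{itemize}
\item no $g_t$ is eliminated, and
\item every set $S_t(h,h')$ of probability at least $4n_t/n$ contains at least $n_t$ inputs.
\end{itemize}
Let $\hat g\in\cG$ be a function for which no $\hat g_t$ is eliminated, and put $\hat g=1$ if there is none. Only finitely many sequences $(h_t)_t$ exist, so the choice can be made measurably. On the event above, neither $S_t(\hat g_t,g_t)$ nor $S_t(g_t,\hat g_t)$ was tested. Hence
$$\PX\big(6t\le|\hat g-g|\le18t\big)\le8n_t/n\quad(t<t_0),\qquad\PX\big(|\hat g-g|\ge6t_0\big)\le8n_{t_0}/n.$$
Since $\kappa'>2$, it follows that
$$\Ex\|\hat g-g\|_{L_2(\PX)}^2\le\frac{C\log n}{n}+C\sum_tt^2\min\Big\{1,\frac{t^{-\kappa'}\log n}{n}\Big\}\le C\Big(\frac{\log n}{n}\Big)^{2/\kappa'}.$$
As $\delta$ was arbitrary, the upper bound follows. \hfill$\blacksquare$

\subsection{Proof of the lower bound in Theorem \ref{main}}

As in \cite{Wang,Shen}, we hide a change of scale behind random fluctuations of the location. For the term $2(A+B)/7$, the change must also be hidden from close pairs together with their neighbours. This rests on the following identity.

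\begin{Lemma}\label{operator}
Let $q\ge2$. For $z\in\R^{2q}$ put $Z_j=z_1+\dots+z_j$ and $\partial_j=\partial/\partial z_j$, and let
$$D=\partial_q^3-3\partial_q^2\partial_{2q}+3\partial_1\partial_{2q}^2+3\partial_{2q}\sum_{l=1}^{q-1}\partial_{2q-l}(\partial_{l+1}-\partial_l).$$
Let $\Pi=\prod_i\pi_i(Z_{j_i})$, where the $\pi_i$ are polynomials of degree at most two and the $j_i$ are positive integers with $\sum_ij_i<2q$. Then, for every smooth $\Phi$,
$$D\big[\Phi(Z_{2q})\,\Pi\big]=\Phi'''(Z_{2q})\,\Pi .$$
\end{Lemma}

\begin{proof}
Let $\theta$ stand for differentiation of $\Phi$. By the product rule, $\partial_j$ acts on $\Phi(Z_{2q})\Pi$ as $\theta+\partial_j$, where now $\partial_j$ acts on $\Pi$ only. Since $\partial_{2q}\Pi=0$, the operator $D$ acts as
\begin{multline*}
(\theta+\partial_q)^3-3\theta(\theta+\partial_q)^2+3\theta^2(\theta+\partial_1)+3\theta\sum_{l=1}^{q-1}(\theta+\partial_{2q-l})(\partial_{l+1}-\partial_l)\\
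=\theta^3+3\theta\sum_{l=1}^{q-1}\partial_{2q-l}(\partial_{l+1}-\partial_l)+\partial_q^3 .
\end{multline*}
At most one factor of $\Pi$ has $j_i\ge q$, so $\partial_q^3\Pi=0$. The operator $\partial_{l+1}-\partial_l$ annihilates every factor with $j_i\ne l$, and $\partial_{2q-l}$ annihilates every factor with $j_i<2q-l$. So the $l$-th summand annihilates $\Pi$ unless there are two factors whose indices add up to at least $2q$, which is excluded.
\end{proof}

Note that in each monomial of $D$ the three indices add up to at most $4q+1$.

Fix $\rho>1/\kappa$, so close to $1/\kappa$ that $\rho<1$ and $\rho d/\beta<1$, and put $t=n^{-\rho}$. It suffices to show that the minimax $L_1$-risk is at least $ct$ for large $n$. Part 1 sets up the construction. Parts 2--5 treat the four possible values of $\kappa$.

\medskip
\textbf{Part 1: The input distribution and the reduction to testing.}
Let $M_0\le M_1\le\dots\le M_J$ be powers of $2^d$, with $J\ge1$ fixed. Divide $\cX$ into $M_0$ equal cubes and keep from each the concentric cube of half the side. These are the cubes of level $0$, which we call \emph{windows}. Divide each cube of level $j-1$ into $M_j/M_{j-1}$ equal cubes and again keep the concentric cubes of half the side; these form level $j$. Cubes of level $J$ are called \emph{cells}, and $\PX$ is uniform on their union. A cube of level $j$ has mass $1/M_j$, and two such cubes are at distance at least $cM_j^{-1/d}$.

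Put $v_j=cM_j^{-1/A}$ with $c$ small. Suppose that $f$ is a sum of $J$ functions, the $j$-th of which is bounded by $v_j$ and constant on each cube of level $j$. Then $f$ satisfies the H\"older condition on the support of $\PX$, and it extends to $\cX$ with the same constant.

Take $M_0\asymp t^{-d/\beta}$ with a small constant, or $M_0=1$ if $\beta=\infty$. Let $r_0=1$ and $r_1=1\pm t$. For each assignment $\omega$ of zeros and ones to the windows, a sum of smooth bumps gives a function $g\in\cG$ which equals $r_{\omega_W}$ on each window $W$.

Given $\omega$, we shall draw for each cell a distribution function $F$ and a number $s$ with $\Lambda_F(s,r_{\omega_W})=0$. On that cell, $F$ is the conditional distribution function of $Y$ and $s$ is the value of $f$. Draws in different cubes of level $1$ are independent. Always $s\to0$ and $F=F_0+\varphi+o(1)$, where $\varphi$ and the remainder lie in fixed finite-dimensional subspaces of $\cT$ and $\varphi$ has norm $O(\sigma)$ for a constant $\sigma$. If $\sigma$ is small and $n$ is large, then $p_0/2\le F'\le2p_0$, and $F(s+r_{\omega_W}\cdot)\in\cQ$ by the choice of the $K_j$. Outside the cells we put $F_x=F_0$. The resulting distributions belong to $\cP$.

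By Assouad's lemma \cite[Thm.\ 2.12]{Tsybakov}, the minimax risk is at least $ct$ if changing one coordinate $\omega_W$ changes the mixture distribution of the sample by $o(1)$ in Hellinger distance. Given the inputs, outputs in different cubes of level $1$ are independent. So it suffices to prove
\begin{equation}\label{goal}
\Ex\sum_{Q}h^2(Q)\;\longrightarrow\;0 .
\end{equation}
Here $Q$ runs through the cubes of level $1$ in $W$, and $h^2(Q)\le2$ is the squared Hellinger distance between the conditional distributions, given the inputs, of the outputs in $Q$ under $\omega_W=0$ and under $\omega_W=1$.

All joint densities of outputs will be taken relative to $\prod_ip_0(y_i)$. If $Q$ contains at most $R$ inputs, where $R$ is fixed, they are at least $2^{-R}$. Then $h^2(Q)$ is at most a constant times the square of the uniform distance between the two densities.

\medskip
\textbf{Part 2: $\kappa=B$.}
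Take $J=1$, $M_1=M_0$ and $r_1=1+t$. By Lemma \ref{algebra}(i) there are $\varphi_H,\varphi_G\in\cT$ dual to $H^\circ,G^\circ$. Let $s=0$. Use $F=F_0$ if $\omega_W=0$. If $\omega_W=1$, use $F=F_0+x_1\varphi_H+x_2\varphi_G$, where $x=O(t)$ solves the linear system $\Lambda_F(0,r_1)=0$. The expression in (\ref{goal}) is $O(nt^2/M_0)=O(nt^B)$, which tends to zero.

\medskip
\textbf{Part 3: $\Lambda$ is not of S-type and $A>B$.}
By Lemma \ref{algebra}(iii) there is a $\varphi_*\in\cT$ with $H^\circ(\varphi_*)=G^\circ(\varphi_*)=0$ and $G^\circ(\varphi_*')=1$. Put $F_\pm=F_0\pm(\sigma\varphi_*+x_1\varphi_H+x_2\varphi_G)$, and consider the four equations
$$\Lambda_{F_+}(s_+,r)=0,\qquad\Lambda_{F_-}(s_-,r)=0$$
in the unknowns $(x_1,x_2,s_+,s_-)$. At $r=1$ they are solved by zero. Their linearization is $\pm x+J_\pm s_\pm$ with $J_\pm=(1\pm\sigma H^\circ(\varphi_*'),\pm\sigma)$. It is invertible because $\det(J_+,J_-)=-2\sigma$. Hence there is a solution of size $O(t)$ at $r=r_1=1+t$.

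Take $J=1$ and $M_1\asymp t^{-A}$, with a constant so small that $|s_\pm|\le v_1$. In each cell choose a sign at random, and use the corresponding pair $(F_\pm,s_\pm)$ for $r=r_{\omega_W}$. The mean of $F$ is $F_0$ under both hypotheses, so $h^2(Q)=0$ if $Q$ contains at most one input. If it contains at most $R$ inputs, then $h^2(Q)=O(t^2)$. The expected number of cubes in $W$ with more than $l$ inputs is at most $(n/M_0)(n/M_1)^l$. Thus the expression in (\ref{goal}) is bounded by
\begin{equation}\label{pairs}
C\,\frac{n}{M_0}\Big(\frac{n}{M_1}\,t^2+\Big(\frac n{M_1}\Big)^R\Big).
\end{equation}
The first term is $O(n^2t^{A+B})$ and tends to zero. The second tends to zero for large $R$, because $\rho A>1$.

\medskip
\textbf{Part 4: $\Lambda$ is of S-type and $2B<A\le6B$.}
We construct a family of distributions which will also be used in Part 5. For $\varphi\in\cT$ write $G^\circ_\varphi(s)=G^\circ(\varphi(s+\cdot))$, so that $G_{F+\varphi}(s,1)=G_F(s,1)+G^\circ_\varphi(s)$. By Lemma \ref{algebra}(i), any finite number of derivatives of $G^\circ_\varphi$ at $0$ can be prescribed. Choose a four-dimensional space $V\subset\cT$ on which the derivatives of orders $0,\dots,3$ at $0$ are coordinates. For $m$ near $0$, define a basis $e_0(m),\dots,e_3(m)$ of $V$ by
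$$\partial_s^jG^\circ_{e_k(m)}(s)\big|_{s=m}=\mathbf 1\{j=k\},\qquad0\le j,k\le3 .$$
Differentiation with respect to $m$ gives, with $e_{-1}=0$ and smooth real functions $\gamma_k$,
\begin{equation}\label{frame}
\tfrac{d}{dm}e_k=-e_{k-1}+\gamma_k\,e_3 .
\end{equation}

Write $G_{F_0}(s,1)=s^2b(s)$ with $b$ smooth, and let $N$ be a large integer. Choose $\varphi_1,\varphi_2\in\cT$ such that $G^\circ_{\varphi_1}(s)$ and $G^\circ_{\varphi_2}(s)$ have the same Taylor polynomials of degree $N$ at $0$ as $-2sb(s)$ and $b(s)$. For $F=F_0+m\varphi_1+m^2\varphi_2$, the value and the derivative of $G_F(s,1)-(s-m)^2b(s)$ at $s=m$ are $O(|m|^{N+1})$. Subtracting the corresponding multiples of $e_0(m)$ and $e_1(m)$, we obtain
\begin{equation}\label{quadratic}
\bar F_m=F_0+m\varphi_1+m^2\varphi_2+O(|m|^{N+1})\qquad\text{with}\qquad\Lambda_{\bar F_m}(m,1)=0 .
\end{equation}
Now consider
\begin{equation}\label{family}
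F=\bar F_m+x_0e_0(m)+x_1e_1(m)+\zeta_2e_2(m)+\zeta_3e_3(m).
\end{equation}

\emph{If $\omega_W=0$}, we take $x_0=x_1=0$ and $s=m$. Then $\Lambda_F(s,1)=0$ for every $\zeta$.

\emph{If $\omega_W=1$}, we take $r_1=1+t\,\mathrm{sign}(a)$ and draw $\zeta$ uniformly from $\{-\sigma,\sigma\}^2$. At $x_1=0$ and $r=1$, the equations $G_F(s,r)=\partial_sG_F(s,r)=0$ are solved by $(x_0,s)=(0,m)$, and their Jacobian in $(x_0,s)$ is $\mathrm{diag}(1,\partial_s^2G_F)$. The implicit function theorem gives a smooth solution with
$$s=m+O(|x_1|+|r-1|),\qquad x_0=\frac{x_1^2}{2\,\partial_s^2G_F}-(r-1)\,\partial_rG_F+o\big(x_1^2+|r-1|\big),$$
where the derivatives are taken at the base point. For small $\sigma$ and $m$ they are close to $a$ and $1$. Put $r=r_1$ and $x_1=\xi\tau$, where $\xi$ is a random sign independent of $\zeta$. The mean of $x_0$ has opposite signs at $\tau=0$ and at $\tau=Ct^{1/2}$. Let $\tau=\tau(m)$ be its smallest zero in between. Then
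\begin{equation}\label{alternative}
\Ex[F\,|\,m]=\bar F_m,\qquad x_0=O(t),\qquad x_1=O(t^{1/2}),\qquad s-m=O(t^{1/2}).
\end{equation}

In the present case it is enough to take $m=0$, $\sigma=0$ and $\zeta=0$, with $J=1$ and $M_1\asymp t^{-A/2}$, where the constant is so small that $|s|\le v_1$. By (\ref{alternative}), $F-F_0$ is centred and of size $O(t^{1/2})$. So $h^2(Q)=0$ for at most one input, and $h^2(Q)=O(t^2)$ for at most $R$ inputs. The bound (\ref{pairs}) applies again. Its first term is $O(n^2t^{A/2+B})$, and $\rho A/2>1$, so (\ref{goal}) holds.

\medskip
\textbf{Part 5: $\Lambda$ is of S-type and $A>6B$.}

\emph{The scales.} Here $\rho(A+B)>7/2$, and therefore $\rho A>3$. For an integer $q\ge2$ define $\lambda$ by
$$\lambda^{4q+2}=n^3t^A .$$
Then $\lambda$ is a negative power of $n$, whose exponent tends to zero as $q$ grows. Fix $q$ so large that $n^{7/2}t^{A+B}/\lambda\to0$, and then $R$ so large that $n\lambda^R\to0$. Take $J=2q+1$ and
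$$M_j\asymp n\lambda^{-j}\quad(1\le j\le2q),\qquad M_J\asymp t^{-A/2}.$$
These numbers increase, since $\lambda_*:=n/M_J\asymp\lambda^{2q+1}n^{-1/2}$. The constant in $M_J$ is chosen so that $|s-m|\le v_J$ in (\ref{alternative}). Fix $N$ so large that $v_1^{N-3}\le1/n$. The choice of $\lambda$ gives
\begin{equation}\label{amplitude}
t/(v_iv_jv_k)\le C\lambda^{1/A}\qquad\text{whenever }i,j,k\le2q\text{ and }i+j+k\le4q+1 .
\end{equation}
In particular $t/v_{2q}^2\le C\lambda^{1/A}$.

To every cube of level $j\in\{1,\dots,2q\}$ attach an independent variable which is uniform on $[-v_j,v_j]$. For a cell, let $z=(z_1,\dots,z_{2q})$ be the variables of the cubes which contain it, and put $m=Z_{2q}$. Given all these variables, the cells independently receive distribution functions of the form (\ref{family}). If $\omega_W=1$, they are drawn as in Part 4, with a small $\sigma>0$. If $\omega_W=0$, the distribution of $\zeta$ given $z$ remains to be chosen. In both cases $f$ has the form required in Part 1.

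\emph{The covariance to be hidden.} We write products of elements of $V$ for their symmetric tensor products. If $\omega_W=1$, then by (\ref{alternative})
$$\Ex\big[(F-\bar F_m)^2\,\big|\,z\big]=\sigma^2(e_2^2+e_3^2)+\Gamma(m),$$
where the coefficients of $\Gamma(m)$ in the basis $(e_je_k)$ are $O(t)$, and the coefficient of $e_0^2$ is $O(t^2)$. Here we used $\Ex x_1\zeta_k=0$.

If $\omega_W=0$, the covariance can be changed only in the directions $\Phi_1=e_2^2$, $\Phi_2=e_2e_3$ and $\Phi_3=e_3^2$. Let $\cM_k$ be the set of combinations, with coefficients smooth in $m$, of the $m$-derivatives of $\Phi_1,\Phi_2,\Phi_3$ up to order $k$. Differentiation maps $\cM_k$ into $\cM_{k+1}$. From (\ref{frame}) we obtain successively
\begin{align*}
(e_2e_3)'&\equiv-e_1e_3,&(e_2^2)'&\equiv-2e_1e_2&&\text{modulo }\cM_0,\\
(e_1e_3)'&\equiv-e_0e_3,&(e_1e_2)'&\equiv-e_0e_2-e_1^2&&\text{modulo }\cM_1,\\
(e_0e_3)'&\equiv-e_0e_2,&(e_0e_2+e_1^2)'&\equiv-3e_0e_1&&\text{modulo }\cM_2,\\
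(e_0e_1)'&\equiv-e_0^2&&&&\text{modulo }\cM_3.
\end{align*}
So $e_0^2\in\cM_4$, and all other products $e_je_k$ lie in $\cM_3$. Hence
\begin{equation}\label{Gamma}
\Gamma(m)=\sum_{\nu=1}^3\sum_{k=0}^4c_{\nu k}(m)\,\Phi_\nu^{(k)}(m),\qquad|c_{\nu k}|\le Ct\ \ (k\le3),\qquad|c_{\nu4}|\le Ct^2,
\end{equation}
with measurable functions $c_{\nu k}$.

\emph{The distribution of $\zeta$ if $\omega_W=0$.} Put $D_k=\partial_{2q}^k$ for $k\le2$, $D_3=D$ and $D_4=\partial_{2q}D$. For $\Pi$ as in Lemma \ref{operator} we have
\begin{equation}\label{hidden}
D_k\big[\Phi_\nu(m)\Pi\big]=\Phi_\nu^{(k)}(m)\,\Pi,\qquad0\le k\le4 .
\end{equation}
Consider the linear functional $\pi\mapsto\sum_k\Ex[c_{\nu k}(m)D_k\pi(z)]$ on the polynomials in $z$ of degree at most $N$. In the variables $z_j/v_j$, this is a fixed finite-dimensional subspace of $L_2([-1,1]^{2q})$. By (\ref{amplitude}) and (\ref{Gamma}), the functional has norm $O(\lambda^{1/A})$ on it. Its Riesz representative $w_\nu$ therefore satisfies $|w_\nu(z)|\le C\lambda^{1/A}$, and for all such polynomials
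\begin{equation}\label{weights}
\Ex\big[w_\nu(z)\pi(z)\big]=\sum_{k=0}^4\Ex\big[c_{\nu k}(m)D_k\pi(z)\big].
\end{equation}
By Taylor's formula, (\ref{weights}) holds up to an error $O(v_1^{N-3})=O(1/n)$ for any function $\pi$ whose derivatives up to order $N+1$ are $O(1)$.

If $\omega_W=0$, let $\zeta$ be a pair of independent random signs multiplied by the square root of
$$\begin{pmatrix}\sigma^2+w_1(z)&w_2(z)/2\\ w_2(z)/2&\sigma^2+w_3(z)\end{pmatrix}.$$
For large $n$ this matrix is positive definite and $\zeta=O(\sigma)$. Given $z$, the function $F$ then has mean $\bar F_m$ and covariance $\sigma^2(e_2^2+e_3^2)+\sum_\nu w_\nu(z)\Phi_\nu(m)$.

\emph{Comparison of the densities.} If no two inputs in $Q$ share a cell, then $h^2(Q)=0$, because the conditional means of $F$ agree under the two hypotheses. Suppose next that $Q$ contains at most $R$ inputs, two of which share a cell while each of the others is alone in its cell. Let $z$ and $m$ belong to the cell of the pair. For each other input $i$, let $j_i\in\{1,\dots,2q\}$ be the last level at which it shares a cube with the pair, and let $m_i$ belong to its cell. Evaluate a tensor $\varphi\otimes\tilde\varphi$ at the outputs $(y,y')$ of the pair as $\varphi'(y)\tilde\varphi'(y')/(p_0(y)p_0(y'))$. The difference of the two joint densities is
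\begin{equation}\label{difference}
\Ex\Big[\Big(\Gamma(m)-\sum_\nu w_\nu(z)\Phi_\nu(m)\Big)\prod_i\frac{\bar F_{m_i}'(y_i)}{p_0(y_i)}\Big].
\end{equation}
The variables $m_i-Z_{j_i}$ are jointly independent of $z$. By (\ref{quadratic}), the conditional expectation of the product given $z$ is therefore, up to $O(1/n)$, a linear combination with bounded coefficients of monomials $\Pi=\prod_iZ_{j_i}^{l_i}$ with $l_i\le2$. All bounds here are uniform in the outputs, since the perturbations have a common compact support. By (\ref{Gamma}) and (\ref{weights}), such a monomial contributes to (\ref{difference})
$$\sum_{\nu,k}\Ex\Big[c_{\nu k}(m)\Big(\Phi_\nu^{(k)}(m)\Pi-D_k\big[\Phi_\nu(m)\Pi\big]\Big)\Big]+O(1/n).$$
This is always $O(t)$. By (\ref{hidden}) it is $O(1/n)$ if $\sum_ij_i<2q$. Thus $h^2(Q)=O(n^{-2})$ if $\sum_ij_i<2q$, and $h^2(Q)=O(t^2)$ otherwise.

\emph{Counting.} At most $n$ cubes are occupied, so those with $\sum_ij_i<2q$ contribute $O(1/n)$ to (\ref{goal}). For given levels $(j_i)$, the expected number of corresponding tuples of inputs in $W$ is at most $(n/M_0)\lambda_*\prod_i(n/M_{j_i})$. There are boundedly many choices of $(j_i)$. So the cubes with $\sum_ij_i\ge2q$ contribute at most
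$$C\,\frac n{M_0}\,\lambda_*\lambda^{2q}\,t^2\;\asymp\;n^{1/2}t^B\lambda^{4q+1}\;=\;n^{7/2}t^{A+B}/\lambda\;\longrightarrow\;0 .$$
Each remaining cube contains more than $R$ inputs, or three inputs in one cell, or two cells with two inputs each. The expected number of such cubes in $W$ is at most
$$C\,\frac n{M_0}\big(\lambda^R+\lambda_*^2\big)\;\le\;C\big(n\lambda^R+n^3t^{A+B-2}\big).$$
Since $A+B>7B\ge14$, we have $\rho(A+B-2)>\frac72\big(1-\frac2{A+B}\big)>3$. So this term tends to zero as well, and (\ref{goal}) is proved.

Parts 2--5 cover all cases, and the lower bound follows. Together with the upper bound and $\|\cdot\|_{L_1(\PX)}\le\|\cdot\|_{L_2(\PX)}$, this proves Theorem \ref{main}. \hfill$\blacksquare$

\end{document}
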